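# Learning Fully Oriented Bayesian Networks with Factorized NML: Tight Thresholds for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which Bayesian network is selected by the factorized normalized maximum likelihood (fNML) criterion as the sample size grows. The known consistency theorem assumes a positive distribution and determines the answer only up to Markov equivalence. We prove an almost sure version that holds for every distribution and also describes the choice among equivalent graphs. When the parameters are drawn from a symmetric Dirichlet distribution, this choice is Bayes optimal, and it is the generating graph itself except with probability $Cm\,r^{-cqr}$. Here $m$ is the number of variables, $r\ge2$ is their least arity, and $q$ is the least number of parent configurations at an endpoint of a reversible arc. The degrees are unrestricted. For binary variables, about $\log_2\log m$ parents at each such endpoint suffice. With $(2+o(1))\log m/\log\log m$ values per variable, every graph is recovered. If the reversible arcs form a bounded number of components, the threshold drops to order $\sqrt{\log m}$ values. No method can improve any of these three thresholds.

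## 1 Introduction

A Bayesian network [1] represents a joint distribution by a directed acyclic graph (DAG) and a set of conditional probability tables. Several DAGs may represent the same set of distributions, in which case they are called Markov equivalent. An equivalence class on $m$ variables can have $m!$ members, and they disagree about the effects of interventions.

Silander, Roos and Myllymäki [2] proposed the fNML criterion for selecting a DAG. Their consistency result (Theorems 2 and 3 of [2]) says that for parameters away from the boundary, the fNML penalty is within $O(1)$ of the BIC penalty. With probability tending to one, fNML therefore selects a correct graph with the fewest parameters. Consistency is also known for the quotient NML criterion [3], and strong consistency for Dirichlet scores with Jeffreys' prior, see [4]. None of these guarantees distinguishes between equivalent graphs. BIC, BDeu [5] and quotient NML give such graphs equal scores. The fNML criterion does not, but its preference is hidden in the $O(1)$ term.

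It is known that independently chosen mechanisms can reveal the direction of an arc [6, Ch. 35]. The closest work is that of Chalupka, Eberhardt and Perona [7], who orient two discrete variables by a likelihood ratio under flat priors. Dhir, Power and van der Wilk [8] analyze Bayesian selection for two variables in general models, and Budhathoki and Vreeken [9] use NML code lengths for the same task. For larger graphs, Compton et al. [10] prove identifiability for random functions with low-entropy noise, when the number of variables is bounded and the number of values tends to infinity.

In this paper we strengthen the consistency theorem of [2] so that it identifies the graph itself. Our error bound holds for every DAG, every number of variables and every alphabet size, including two. Together with a lower bound, it determines how large the tables must be for a whole network to be oriented correctly. The main step is combinatorial: we show that every wrong member of the class fails enough independent local tests to pay for a union bound over the class.

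Section 2 fixes the notation. Section 3 finds the limiting choice of fNML and shows that it is optimal. The main theorem is in Section 4 and the lower bounds are in Section 5. Sections 6 and 7 contain a discussion and conclusions. The longer proofs are in the appendices.

## 2 Bayesian Networks

Let $X_1,\dots,X_m$ have arities $r_i\ge2$, and put $r=\min_i r_i$. In a DAG $G$, node $i$ has a parent set $G_i$ with $q_i$ configurations. Its *family* is $F_i=G_i\cup\{i\}$, and we call $i$ the *owner* of $F_i$. The families of a graph $G'$ are written $F'_i$. The table of node $i$ has rows $\theta_{ij}$, where $\theta_{ijk}=P(X_i=k\mid G_i=j)$. We say that $G$ *contains* $P$ if $P$ factorizes according to $G$.

The data $D$ consist of $N$ independent draws from $P$. We write $N_{ij}$ for the number of draws with $G_i=j$, and $\hat P(D\mid G)$ for the maximized likelihood. Logarithms are natural.

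An arc $x\to y$ is *covered* if $G_y=F_x$. It is *reversible* if some equivalent graph has the arc $y\to x$. The connected components of the reversible arcs, including single nodes, are the *chain components*. We use three standard facts.

**(F1)** Reversing a covered arc gives an equivalent graph. Any two equivalent graphs are joined by a sequence of such reversals in which no arc is reversed twice [11].

**(F2)** For each chain component $T$ there is a set $A_T$, disjoint from $T$, with the following property. In every graph of the class, the family of each node of $T$ is the union of $A_T$ and a clique in $T$ [12].

**(F3)** For Lebesgue almost all parameters of $G$, the distribution $P$ is faithful to $G$ [13]. In that case the graphs that contain $P$ and have the fewest parameters are exactly those equivalent to $G$ [14].

## 3 Model Selection

### 3.1 Factorized NML

The fNML score [2] is $\log\hat P(D\mid G)-\Delta(G)$, where

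$$\Delta(G)=\sum_{i=1}^m\sum_{j=1}^{q_i}\log\mathcal C^{r_i}_{N_{ij}}$$

and $\mathcal C^s_N$ is the NML normalizing sum for $N$ observations of an $s$-ary variable. In particular $\mathcal C^s_0=1$. With $B_s(\alpha)=\Gamma(\alpha)^s/\Gamma(s\alpha)$, it is known [15] that for fixed $s$,

$$\log\mathcal C_N^s=\frac{s-1}{2}\log\frac N{2\pi}+\log B_s(\tfrac12)+o(1).\tag{1}$$

Summing over the pairs $(i,j)$ with $P(G_i=j)>0$, define

$$k_P(G)=\sum_{i,j}(r_i-1),\qquad W(G)=\sum_{i,j}\Big[\frac{r_i-1}{2}\log P(G_i=j)+\log B_{r_i}(\tfrac12)\Big].$$

For positive $P$, the number $k_P(G)$ is the usual parameter count. The next theorem therefore includes the consistency of fNML proved in [2].

**Theorem 1.** Let $P$ be any distribution. Almost surely, for all large $N$, every maximizer $\hat G$ of the fNML score

1. contains $P$,
2. minimizes $k_P$ among the graphs that contain $P$, and
3. minimizes $W$ among the graphs that are equivalent to $\hat G$ and have the same $k_P$.

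*Proof.* Configurations of probability zero never occur. By (1) and the strong law of large numbers,

$$\Delta(G)=\frac{k_P(G)}2\log\frac N{2\pi}+W(G)+o(1)\quad\text{a.s.}\tag{2}$$

Also, $N^{-1}\log\hat P(D\mid G)\to-\sum_iH(X_i\mid G_i)$. This limit equals $-H(X)$ if $G$ contains $P$ and is smaller otherwise, which proves the first claim.

Let $P_N$ be the empirical distribution. If $G$ contains $P$, the law of the iterated logarithm gives

$$0\le\log\frac{\hat P(D\mid G)}{P(D)}\le N\,\mathrm{KL}(P_N\|P)\le N\!\!\sum_{x:P(x)>0}\!\!\frac{(P_N(x)-P(x))^2}{P(x)}=O(\log\log N).$$

With (2), this proves the second claim. The third follows from (2) because equivalent graphs have the same maximized likelihood. □

### 3.2 Dirichlet Parameters

Equivalent graphs contain the same distributions, so no method can tell them apart without an assumption on the parameters. We use the following one in the rest of the paper.

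**Assumption D.** The rows $\theta_{ij}$ are drawn independently from $\mathrm{Dir}(\alpha,\dots,\alpha)$. Either $\alpha=1/2$ and the arities are arbitrary, or all arities are equal and $\alpha>0$ is arbitrary.

The first case is one of the simulation schemes of [2]. The learner is not told $\alpha$. We write $\mu_G$ for the law of $P$ when the generating graph is $G$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

**Theorem 2.** If $G$ and $G'$ are equivalent, then

$$\frac{d\mu_{G'}}{d\mu_G}=\exp\big(2\alpha\,[W(G)-W(G')]\big).\tag{3}$$

If the generating graph is uniform on an equivalence class, the probability that fNML selects it converges, as $N\to\infty$, to the best success probability of any rule that is given $P$ and $\alpha$.

*Proof.* The change of variables is the one used in [5,7]. By (F1), it suffices to treat the reversal of one covered arc $x\to y$. Put $A=G_x$. Parametrize both graphs by the tables of the other nodes and the joint tables $\pi_a=P(X_x,X_y\mid X_A=a)$. Under $\mu_G$ these are all independent, and $\pi_a$ has density

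$$\frac{\prod_{k,l}\pi_a(k,l)^{\alpha-1}}{B_{r_x}(\alpha)B_{r_y}(\alpha)^{r_x}}\;\prod_kP(X_x=k\mid a)^{-(r_y-1)\alpha}.$$

The terms of $W(G)$ that belong to $x$, $y$ and $a$ add up to

$$\frac{r_xr_y-1}2\log P(a)+\frac{r_y-1}2\sum_k\log P(X_x=k\mid a)+\log\big[B_{r_x}(\tfrac12)B_{r_y}(\tfrac12)^{r_x}\big].$$

For $G'$, exchange $x$ and $y$. The Beta factors in the two displays match when $\alpha=1/2$, and they cancel between $G$ and $G'$ when $r_x=r_y$. This gives (3).

By (3), the posterior modes given $P$ are the minimizers of $W$ in the class. By Theorem 1 and (F3), fNML eventually selects one of them. The data are independent of the graph given $P$, so dominated convergence completes the proof. □

## 4 Orientation

### 4.1 Recovering the Generating Graph

Let $\mathrm{err}(G)$ be the probability, over the parameters and the data, that $G$ fails to be the *unique* maximizer of the fNML score for all large $N$. By Theorem 1 and (F3),

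$$\mathrm{err}(G)\le\mu_G\big(W(G')\le W(G)\text{ for some equivalent }G'\ne G\big).\tag{4}$$

If $G$ has no reversible arc, this is zero. Otherwise, let

- $n$ be the number of chain components with at least two nodes, and
- $q\ge1$ be the least value of $q_i$ over the nodes of these components.

The first node of a component $T$ has parent set $A_T$. Hence $q$ is also the least number of configurations of $A_T$ over these components.

**Theorem 3 (fNML recovers the graph itself).** For every DAG $G$ with a reversible arc,

$$\mathrm{err}(G)\le Cm\,r^{-cqr}\tag{5}$$

and

$$\mathrm{err}(G)\le n\left(C\,\frac{qr\log r+\log m}{qr^2}\right)^{q(r-1)/2}.\tag{6}$$

Bound (5) is useful for every alphabet. Bound (6) is sharper for large $r$.

### 4.2 Local Tests

On the event $W(G')\le W(G)$, the density (3) is at least one. For any event $E$ determined by $P$, inequality (4) therefore gives

$$\mathrm{err}(G)\le\mu_G(E^c)+\sum_{G'\ne G}\mu_{G'}(E),\tag{7}$$

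where the sum runs over the class of $G$. We build $E$ from local tests. They serve only the analysis, and fNML does not perform them.

A *test* is a triple $(v,z,u)$, where $v\to z$ is a covered arc of $G$ in a chain component $T$, and $u\in F_v\cap T$. We allow $u=v$. Its *height* is $h=|F_v\cap T|$. Its *size* $Q$ is the number of configurations of $F_v$, so that $Q\ge qr^h$.

The test *exposes* $G'$ if $F'_u=F_z$, that is, if $G'$ keeps the family of $z$ but gives it to $u$. For a fixed $G'$, the node $u$ determines $z$, and $z$ determines $v$. Different tests that expose $G'$ thus have different nodes $u$. Let $\Omega(G')$ be the sum of their sizes.

**Lemma 1.** If $\lambda>0$ and $\xi=me^{-\lambda qr/2}\le1/2$, then

$$\sum_{G'\ne G}e^{-\lambda\Omega(G')}\le4\xi.$$

Moreover, each chain component $T$ has exactly one node $v$ with $|F_v\cap T|=1$.

The proof is in Appendix A. We now attach a statistic to each test. For a configuration $j$ of $F_v$, put

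$$\tau_j=\frac1{r_z}\sum_{l=1}^{r_z}\log P(X_{F_v}=j,\ X_z=l).$$

Let $V\subset\mathbb R^Q$ be spanned by the functions of $j$ that ignore the value of $u$ and the functions that ignore the value of $v$. We represent each Dirichlet row as a normalized vector of independent $\mathrm{Gamma}(\alpha)$ variables.

**Lemma 2.** Under $\mu_G$ we have $\tau\equiv\gamma+\eta\pmod V$, where $\gamma$ comes from the table of $v$ and $\eta$ from the table of $z$. If the test exposes $G'$, then under $\mu_{G'}$ we have $\tau\equiv\eta'\pmod V$, where $\eta'$ comes from the table of $u$. Each of the three vectors has i.i.d. coordinates, with a law that depends only on $\alpha$ and $r_z$. Furthermore:

1. $\gamma_j$ has a density bounded by $C$;
2. $\eta_j$ and $\eta'_j$ are centered, and their moment generating functions at $s$ are at most $e^{Cs^2/r_z}$ for $|s|\le\alpha r_z/2$;
3. $\mathrm{Var}(\gamma_j+\eta_j)>\mathrm{Var}(\eta'_j)$.

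*Proof.* Under $G$, the marginal of $F_z$ is the product of the marginal of $G_v$ and the tables of $v$ and $z$. The marginal of $G_v$ and the row normalizers of $v$ ignore the value of $v$. We may thus take $\gamma_j$ to be the logarithm of the Gamma variable in cell $j$ of the table of $v$, and $\eta_j$ to be $r_z^{-1}\sum_l\log\theta_{zjl}$ minus its mean.

Under $G'$, the same marginal is the product of the marginal of $G'_u$ and the table of $u$. The first factor and the row normalizers ignore the value of $u$. We may take $\eta'_j$ to be the centered average of the logarithms of the $r_z$ Gamma variables in the cells $(j,l)$.

A log-Gamma variable has a bounded density and a moment generating function that is finite on $(-\alpha,\alpha)$. This gives property 1, and property 2 for $\eta'$.

The sum of a Gamma vector is independent of the normalized vector. Hence $\eta'_j$ is distributed as $\eta_j$ plus an independent centered log-$\mathrm{Gamma}(r_z\alpha)$ variable. Jensen's inequality now gives property 2 for $\eta$. The same decomposition shows that the difference of the variances in property 3 is $\psi'(\alpha)-\psi'(r_z\alpha)$. This is positive because the trigamma function $\psi'$ is decreasing. □

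Suppose that for each test we have an event $E_{vzu}$ that depends only on $\tau$ modulo $V$, and that $\mu_{G'}(E_{vzu})\le e^{-\lambda Q}$ whenever the test exposes $G'$. Under $\mu_{G'}$, the events of the exposing tests depend on different tables and are independent. The intersection $E$ of all the events therefore has $\mu_{G'}(E)\le e^{-\lambda\Omega(G')}$. By (7) and Lemma 1,

$$\mathrm{err}(G)\le\mu_G\Big(\bigcup E_{vzu}^c\Big)+4me^{-\lambda qr/2}.\tag{8}$$

When $\xi>1/2$, this holds trivially.

*Proof of Theorem 3.* Bound (6) is derived from (8) in Appendix B. Here we prove (5).

Split the values of $u$ into disjoint pairs, leaving out one value if necessary, and do the same for $v$. Fix the values of the other nodes of $F_v$. If $u=v$, take the difference of $\tau$ over each pair. If $u\ne v$, take the alternating sum of $\tau$ over each $2\times2$ block. In total we obtain at least $Q/9$ contrasts. They use disjoint cells and vanish on $V$.

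By Lemma 2, the contrasts are i.i.d. with a law $\nu$ under $\mu_G$, and i.i.d. with a law $\nu'$ under $\mu_{G'}$ for every exposed $G'$. These laws depend only on $\alpha$, on $r_z$ and on whether $u=v$. They differ, since their variances differ. As $r_z\to\infty$, the law $\nu'$ concentrates at zero while $\nu$ keeps a bounded density. Their total variation distance is thus at least $c$, uniformly in $r_z$.

Choose a set $J$ with $\nu(J)-\nu'(J)\ge c$. Let $E_{vzu}$ be the event that the fraction of contrasts in $J$ exceeds $(\nu(J)+\nu'(J))/2$. Hoeffding's inequality gives a constant $\lambda=\lambda(\alpha)>0$ with

$$\mu_G(E^c_{vzu})\le e^{-\lambda Q},\qquad\mu_{G'}(E_{vzu})\le e^{-\lambda Q}.\tag{9}$$

The tests with a given $z$ have a common height $h$, and there are $h$ of them. Since $he^{-\lambda qr^h}\le Ce^{-\lambda qr}$, inequality (8) yields $\mathrm{err}(G)\le Cme^{-cqr}$. This proves (5) for $r$ below any fixed bound $r_0$.

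Now let $r\ge r_0$. If $\log m\ge qr\log r$, then (5) is trivial for $c\le1\le C$. Otherwise (6) gives

$$\mathrm{err}(G)\le m\Big(\frac{C\log r}r\Big)^{q(r-1)/2}\le m\,r^{-qr/8},$$

provided that $r_0=r_0(\alpha)$ is large enough. □

## 5 Lower Bounds

In this section all arities equal $r$. Take a set $A$ of $a\ge0$ nodes, and two further nonadjacent nodes that are parents of every node of $A$. Add $n$ disjoint trees, each with at least $s\ge2$ nodes and each directed away from a root. Make every node of $A$ a parent of every tree node.

Reversing an arc into $A$ would destroy a v-structure, and reversing an arc out of $A$ would create one. The equivalence class therefore consists of the choices of one root in each tree. It has $n$ nontrivial chain components and $q=r^a$.

**Theorem 4.** Consider a sequence of such classes with

$$n^{2/(qr)}\,\frac{qr+\log s}{qr^2}\to\infty.$$

Let the generating graph be uniform on the class. Then the success probability of every rule tends to zero, even if the rule is given $P$ and $\alpha$.

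The proof is in Appendix C. We say that recovery *succeeds* if $\mathrm{err}(G)\to0$ uniformly over the graphs with the stated parameters. It is *impossible* if the conclusion of Theorem 4 holds for some classes with those parameters.

**Corollary 1.** Let $m\to\infty$, let $q$ be a power of $r$, and fix $\varepsilon>0$. Then the following thresholds hold.

| Setting | Recovery succeeds if | Recovery is impossible if |
|---|---|---|
| any $r\ge2$ | $qr\log r/\log m\to\infty$ | $qr\log r/\log m\to0$ |
| $r\to\infty$ | $qr\log r\ge(2+\varepsilon)\log m$ | $qr\log r\le(2-\varepsilon)\log m$ |
| any $r\ge2$, $n$ fixed | $qr^2/\log m\to\infty$ | $qr^2/\log m\to0$ |

*Proof.* Success in the first row follows from (5). In the second row, (6) is at most $\exp(\log m-(\frac12-o(1))qr\log r)$. In the third row, pass to subsequences, and use (5) when $r$ is bounded and (6) when $r\to\infty$.

Throughout the last column $a=O(\log\log m)$, so the trees have $(1-o(1))m$ nodes in total. For the first two rows take $s=2$ and $n\sim m/2$. The expression in Theorem 4 is then at least $r^{2\log n/(qr\log r)-1}$, which tends to infinity. For the third row take $s\sim m/n$. □

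For $r=2$, the first row places the threshold at $\log_2\log m$ parents, up to any additive term that tends to infinity. For $q=1$, the second row gives $r\sim2\log m/\log\log m$ and the third gives $r\asymp\sqrt{\log m}$.

## 6 Discussion: On the Cost of Likelihood Equivalence

The authors of [2] asked whether likelihood equivalence is a desirable property. Under Assumption D it has a definite cost. A score that treats equivalent graphs alike leaves every reversible arc undecided. The fNML score orients all of them at the best possible thresholds, without knowing $\alpha$. Under the BDeu prior, in contrast, $\mu_G=\mu_{G'}$ for equivalent graphs [5], and no method can orient these arcs.

Much can be learned even below the thresholds. Let $G$ be a complete DAG, so that its class consists of all $m!$ orderings. At most $(h+1)!$ orderings have their last disagreement with $G$ at position $h+1$, and each of them is exposed by a test of height $h$. By (3) and (9), the probability that some minimizer of $W$ is wrong beyond position $s$ is at most

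$$\sum_{h\ge s}2(h+1)!\,e^{-\lambda r^h}\le Ce^{-cr^s}.$$

Thus fNML misplaces only a bounded number of nodes in expectation, for every $m$ and even for binary variables.

Our results have two limitations. As in [2], the sample size tends to infinity for each fixed network, and we do not bound the number of observations needed. The proof also relies on (3), so it does not cover unequal arities with $\alpha\ne1/2$, or rows that are not Dirichlet.

## 7 Conclusions

We have extended the consistency theorem for fNML in two ways. It holds almost surely for every distribution, with the parameter count restricted to parent configurations that can occur. For Dirichlet parameters it identifies the generating DAG, with an error bound that is uniform over all graphs and alphabets. The table sizes needed for this match the lower bounds for arbitrary methods.

## Appendix A: Proof of Lemma 1

A *candidate* of *height* $h\ge1$ is a set $A_T\cup U$, where $U$ is a clique of $h$ nodes in a chain component $T$. Its *faces* are the candidates $A_T\cup U'$ with $U'\subseteq U$. By (F2), every family of every graph in the class is a candidate. Fix a topological order of $G$. The last node $z$ of a candidate lies in $U$, and the candidate is a face of $F_z$.

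**Sources.** We assign to each candidate a family of $G$ with the same component and height, called its *source*, in such a way that

- every family of $G$ is its own source, and
- faces of equal height of one candidate have the same source.

Fix $h$, and use induction on the last node $z$. If $F_z$ has height less than $h$, there is nothing to assign. If it has height $h$, it is the only candidate of that height ending in $z$, and we make it its own source. If its height is larger, then $G_z$ is a candidate that ends earlier. Its faces of height $h$ share a source by induction, and we give this source to every candidate of height $h$ that ends in $z$. All faces of $F_z$ of height $h$ now share a source, which completes the induction.

If $x,y\in T$ are adjacent, then $A_T\cup\{x\}$ and $A_T\cup\{y\}$ share a source. Since $T$ is connected, it has exactly one family of height one. This is the last claim of the lemma.

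**Reversals.** Fix $G'$ and a sequence of reversals from $G$ to $G'$ as in (F1). Reversing a covered arc $x\to y$ with common parents $A$ has two effects:

- the family $A\cup\{x\}$ is replaced by $A\cup\{y\}$;
- the family $A\cup\{x,y\}$ passes from owner $y$ to owner $x$.

The two smaller sets are faces of the larger one, so they have the same source $K$. We say that the step *moves* $K$. It follows that every graph in the sequence has exactly one family with each source.

Let $K$, of height $h$, be moved at some step. At the first such step, an arc $x\to y$ is reversed, the current family of $x$ is $K$ itself, and the current family of $y$ is $F=K\cup\{y\}$. Let $K^+$ be the source of $F$. It has height $h+1$.

*The map $K\mapsto K^+$ is injective.* When the family with source $K^+$ is replaced, the old and new sets are faces of one candidate. The common source of its faces of height $h$ therefore never changes. This source is $K$ when the family is $F$. Hence $K$ is the source of the faces of $K^+$ of height $h$.

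*If $K^+$ is never moved, some test with $F_v=K$ exposes $G'$.* In this case $F=K^+$ is a family throughout the sequence. A step that changes its owner replaces one of its faces of height $h$, and so moves $K$. No such step precedes the reversal of $x\to y$. Hence $y$ owns $F$ in $G$, so that $G_y=K$. As $K=F_v$ for some $v$, the arc $v\to y$ is covered in $G$.

In $G'$, the node $y$ is a parent of $x\in F$, since no arc is reversed twice. The owner $u$ of $F$ in $G'$ is therefore not $y$. It is not in $A_T$ either, because the nodes of $A_T$ are parents of $y$. Thus $u\in K\cap T$, and $(v,y,u)$ exposes $G'$.

**Counting.** Give a candidate of height $h$ the weight $qr^h$. By injectivity, the moved sources split into disjoint chains $K,K^+,K^{++},\dots$. The total weight of a chain is at most twice that of its last member. The last member supplies an exposing test whose size is at least its weight, and different chains supply different tests.

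Let $\mathcal N(G')$ be the set of families of $G'$ that are not families of $G$. Their sources are distinct and have been moved. Writing $h(S)$ for the height of $S$, we obtain

$$\Omega(G')\ge\frac12\sum_{S\in\mathcal N(G')}qr^{h(S)}\ge\frac{qr}2\sum_{S\in\mathcal N(G')}h(S).$$

The set $\mathcal N(G')$ determines all families of $G'$, since each of its members replaces its source. The families in turn determine the DAG: a node that lies in only one family is a sink and owns that family, so we can remove both and continue. Hence $G'\mapsto\mathcal N(G')$ is injective, and $\mathcal N(G')$ is empty only for $G'=G$.

There are at most $m^h$ candidates of height $h$. Therefore

$$\sum_{G'\ne G}e^{-\lambda\Omega(G')}\le\prod_S\big(1+e^{-\lambda qr\,h(S)/2}\big)-1\le\exp\Big(\sum_{h\ge1}\xi^h\Big)-1\le e^{2\xi}-1\le4\xi.\qquad\square$$

## Appendix B: Proof of Bound (6)

Let $0<\delta\le1$. Apply Markov's inequality, the bound $e^{s|x|}\le e^{sx}+e^{-sx}$, and property 2 of Lemma 2, with $s$ a small constant multiple of $r\delta$. This gives a constant $c_1=c_1(\alpha)>0$ such that

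$$\Pr(\|\eta\|_1>\delta Q)\le\big(2e^{-c_1r\delta^2}\big)^Q,\tag{10}$$

and likewise for $\eta'$. Choose

$$\lambda=2\log r+\frac{2\log m}{qr},\qquad\delta^2=\frac{2\lambda}{c_1r}.$$

Then the right side of (10) is at most $e^{-\lambda Q}$, and $me^{-\lambda qr/2}=r^{-qr}$.

The number $\delta^2$ is a constant multiple of the fraction in (6). We may assume that $\delta$ is below any fixed positive constant, since otherwise (6) is trivial for large $C$. In particular, we assume $\delta\le1$ and $\lambda\le r$.

Let $\mathrm{dist}$ denote $\ell_1$ distance, and put

$$E_{vzu}=\{\mathrm{dist}(\tau,V)>\delta Q\}.$$

By Lemma 2 and (10), $\mu_{G'}(E_{vzu})\le e^{-\lambda Q}$ for every exposed $G'$. Thus (8) applies, and its last term is $4r^{-qr}$.

Under $\mu_G$, the failure of $E_{vzu}$ implies

$$\|\eta\|_1>\delta Q\qquad\text{or}\qquad\mathrm{dist}(\gamma,V)\le2\delta Q.$$

The first event depends only on $z$. Its total probability over all tests is at most $me^{-\lambda qr}\le r^{-qr}$.

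For the second event, choose reference values of $u$ and $v$. Let $(\partial_uf)(j)$ be $f(j)$ minus the value of $f$ when $u$ is reset to its reference value, and define $\partial_v$ likewise. Put $\partial=\partial_u\partial_v$ if $u\ne v$, and $\partial=\partial_v$ if $u=v$. The operator $\partial$ vanishes on $V$. For any $f$, the average of $\|\partial f\|_1$ over the reference values is at most $4\|f\|_1$. The second event thus implies $\|\partial\gamma\|_1\le8\delta Q$ for one of at most $Q$ choices of reference values.

Fix such a choice, and condition on the $\gamma_j$ in the cells that involve a reference value. There remain $d\ge Q/4$ cells. In these cells the coordinates of $\partial\gamma$ are independent, with densities bounded by $C$. An $\ell_1$ ball of radius $\rho$ in $\mathbb R^d$ has volume $(2\rho)^d/d!$. Hence, for a constant $C_1=C_1(\alpha)$,

$$\Pr\big(\mathrm{dist}(\gamma,V)\le2\delta Q\big)\le Q\,\frac{(16C\delta Q)^d}{d!}\le(C_1\delta)^d.$$

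We may assume $C_1\delta\le e^{-8}$. This event depends only on the pair $(v,u)$, and we sum over these pairs by height.

- At height one, $u=v$ and $d=q_v(r_v-1)\ge q(r-1)$. By Lemma 1 there are at most $n$ such pairs. They contribute at most $n(C_1\delta)^{q(r-1)}$.
- A node $v$ whose family has height $h\ge2$ contributes at most $he^{-2qr^h}\le e^{-qr^2}$. Together these nodes contribute at most $me^{-qr^2}\le me^{-\lambda qr}\le r^{-qr}$.

Collecting the terms in (8) gives

$$\mathrm{err}(G)\le n(C_1\delta)^{q(r-1)}+6r^{-qr}.$$

Since $\delta^2\ge c/r$, the second term is absorbed by enlarging $C_1$. This proves (6). □

## Appendix C: Proof of Theorem 4

By Theorem 2, an optimal rule selects a minimizer of $W$. It suffices to show that, uniformly over $G$ in the class, the $\mu_G$-probability that $G$ minimizes $W$ tends to zero.

Let $\phi(x)=x-1-\log x\ge0$. For a tree node $i$, put

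$$L_i=-\sum_{j,k}\log\big(rP(X_i=k\mid X_A=j)\big)=\sum_{j,k}\phi\big(rP(X_i=k\mid X_A=j)\big).$$

Moving the root of a tree from $v$ to an adjacent node $z$ changes $W$ by $\frac{r-1}2(L_v-L_z)$. By telescoping, the same holds for every $z$ in the tree. So $G$ is not a minimizer if some tree has $L_v<t\le L_z$ for its root $v$ and another node $z$. Set

$$t=q+\frac{\log(s-1)}{2\alpha r},\qquad\sigma=\frac{qr+\log s}{qr^2},$$

and note that $c\sigma\le t/(qr)\le C\sigma$.

**The root.** Let $\epsilon=\frac12\min\{1,t/(qr)\}^{1/2}$. Suppose that all $qr$ Gamma variables in the table of $v$ lie in $[1,1+\epsilon]$. Then $|r\theta_{vjk}-1|\le\epsilon$ for all $j,k$. Since $\phi(x)\le(x-1)^2$ for $x\ge1/2$, we get $L_v\le qr\epsilon^2<t$. Moreover,

$$\mathbb EL_v=qr\big(\psi(r\alpha)-\psi(\alpha)-\log r\big)\le qr/\alpha,$$

where $\psi$ is the digamma function. Consequently

$$\Pr(L_v<t)\ge\big(c\min\{1,\sigma\}\big)^{qr/2}\qquad\text{and}\qquad\Pr(L_v<t)\ge1-C/\sigma.\tag{11}$$

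**The other nodes.** For a Dirichlet row $\theta$ and $0<y\le1$, we have $\Pr(\theta_1\le y/r)\ge cy^\alpha$. Indeed, the first Gamma variable is at most $y\alpha/4$ with probability at least $cy^\alpha$. Independently, the sum of the others is at least $r\alpha/4$ with probability at least $c$, by the Paley–Zygmund inequality.

Fix one configuration $j$ of $A$. Call a non-root node $z$ *extreme* if each of the $r$ rows of its table that agree with $j$ has first entry at most $e^{-t-1}/r$. In that case $rP(X_z=1\mid X_A=j)\le e^{-t-1}$, and so $L_z\ge\phi(e^{-t-1})\ge t$. The nodes are extreme independently, each with probability at least $(ce^{-\alpha t})^r$. By the choice of $t$, a given tree has an extreme node with probability at least

$$1-\exp\big(-\sqrt{s-1}\;e^{-Cqr}\big).\tag{12}$$

The events in (11) and (12) depend on different tables. They are independent of each other and across trees.

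**Conclusion.** By passing to subsequences, we may assume that $\sigma\to\infty$ or that $\sigma$ is bounded.

If $\sigma\to\infty$, then $\log s/(qr)\to\infty$. Both (12) and the second bound in (11) tend to one, so a single tree suffices.

If $\sigma$ is bounded, note that (12) is at least $\frac12e^{-Cqr}$. Each tree then has both events with probability at least $(c\sigma)^{qr/2}$. The probability that no tree has both is at most

$$\exp\Big(-\big(c\,n^{2/(qr)}\sigma\big)^{qr/2}\Big),$$

which tends to zero by hypothesis. □
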